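# Sharp Rank Bounds for Time Stepping of Large Scale Differential Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time stepping for the symmetric differential Riccati equation $\dot X=AX+XA^T+Q-XSX$, $X(0)=X_0$, in which each exact step is followed by a rank cut that removes a positive semidefinite matrix. Suppose that $A$ is dissipative and that the solution stays within $\varepsilon$ of rank $r$ on $[0,T]$. Put $\gamma=T\|S\|(\|X_0\|+T\|Q\|)$. For large $\gamma/K$, small $\varepsilon$ and sufficiently fine uniform grids, we construct equations with $X_0$, $Q$ and $S$ of rank $r$ on which every such scheme needs rank $\Omega(r\sqrt{\gamma/K})$ to keep its error below $K\varepsilon$. Conversely, for $N$ steps, rank $O(r\sqrt{\gamma/K}+r\log 2N)$ always suffices if $K\ge 8(1+\lceil\log_2N\rceil)$ and $K\varepsilon T\|S\|\le 1/3$. The cuts that achieve this depend on the exact solution. We also show that the rank cut estimate in a preprint of Koskela and Mena is false, and we replace it by a bound whose leading constant is optimal for a single cut.

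## 1. Introduction

After a reversal of time, the finite horizon linear quadratic regulator problem leads to the differential Riccati equation (DRE)

$$\dot X=AX+XA^T+Q-XSX,\qquad X(0)=X_0,\qquad 0\le t\le T,\tag{1.1}$$

where $Q,S,X_0\in\mathbb R^{n\times n}$ are symmetric positive semidefinite. The same equation describes the error covariance of the Kalman–Bucy filter. For large $n$ the solution is stored in low rank form, and its rank is reduced repeatedly during the integration.

Koskela and Mena [9] combine Krylov subspace projection with the cut $P_\varepsilon$, which deletes all singular values not exceeding $\varepsilon$. Their Theorem 6.1 asserts that replacing $X_0$ by $P_\varepsilon(X_0)$ changes $X(t)$ by at most

$$\varepsilon\,\mathrm e^{2t\mu(A)},\tag{1.2}$$

where $\mu(A)$ is the logarithmic norm. Their Corollary 6.2 sums this estimate over the time steps. (Our remarks concern the arXiv preprint only.) For dissipative $A$, it would follow that one can always restart the integration at the numerical rank of the solution.

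We show that (1.2) fails, and that no better choice of the cut repairs it without increasing the rank. The relevant parameter is

$$\gamma=T\|S\|\,(\|X_0\|+T\|Q\|).\tag{1.3}$$

Assume that $\mu(A)\le0$, that $\sigma_{r+1}(X(t))\le\varepsilon$ on $[0,T]$, and that the steps between the cuts are exact. Our results are the following.

1. A cut of size $\varepsilon$ causes an error of at most $\varepsilon(1+\frac12\sqrt\gamma)^2$. The leading term $\varepsilon\gamma/4$ is attained asymptotically (Section 3).
2. Let $K\ge1$ and $\gamma\ge6400K$, and let $\varepsilon$ be small. There is an equation, with parameter at most $\gamma$, on which every scheme that cuts by removing nonnegative matrices needs rank greater than $r\lfloor\sqrt{\gamma/K}/80\rfloor$ to have error at most $K\varepsilon$. This holds for every even number $N>\sqrt{\gamma/K}/20$ of uniform steps (Section 4).
3. If $K\ge8(1+\lceil\log_2N\rceil)$ and $K\varepsilon T\|S\|\le1/3$, then on every equation some such scheme has error at most $K\varepsilon$ and rank at most $r(2+\lceil\log_2N\rceil+21\sqrt{\gamma/K})$ (Section 5).

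The first result concerns stability. The second is a storage bound which holds even for cuts that know the whole exact solution. The third shows that this storage bound is of the right order.

Low numerical rank of DRE solutions has been proved for parabolic problems in [13], and it underlies the methods in [2, 8, 11, 12]. Sensitivity estimates in terms of the closed loop system are given in [4, 7]. The closest work on the ranks needed in time stepping is that of Dolbeault, Sachsenmaier and Zoccolan [6]. For general matrix equations they construct a computable scheme whose ranks exceed the best approximation ranks by a factor of order $1/h$, where $h$ is the step size. Their error bound is exponential in the Lipschitz constant, and they show that the dependence of their ranks on $h$ is necessary. The obstruction found here is caused by the quadratic term and applies to all cuts. We are not aware of an earlier bound of this kind.

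Section 2 collects preliminaries, and Sections 3–5 contain the three results. Section 6 lists what remains open. The proof of the upper bound is given in the appendix.

**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm R(\cdot)$ for the column space. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\dots$. A matrix is nonnegative if it is symmetric positive semidefinite, and $\le$ is the corresponding order. We set $\mu(A)=\lambda_{\max}(A+A^T)/2$, so that $\|\mathrm e^{tA}\|\le \mathrm e^{t\mu(A)}$ for $t\ge0$, and $\varphi_1(z)=(\mathrm e^z-1)/z$. The flow of (1.1) is denoted by $\Phi_t$.

## 2. Preliminaries

### 2.1. Positivity and monotonicity

The solution of (1.1) exists for all $t\ge0$ and is nonnegative [5, Prop. 1.1]. Since $XSX\ge0$, variation of constants gives

$$X(t)\le \mathrm e^{tA}X_0\mathrm e^{tA^T}+\int_0^t\mathrm e^{sA}Q\mathrm e^{sA^T}\,\mathrm ds\le\alpha(t)I,\tag{2.1}$$

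where, here and below,

$$\alpha(t)=\mathrm e^{2t\mu(A)}\|X_0\|+t\varphi_1(2t\mu(A))\|Q\|,\qquad \beta(t)=t\varphi_1(2t\mu(A))\|S\|.$$

The difference $E=X-\widetilde X$ of two solutions satisfies

$$\dot E=(A-XS)E+E(A-XS)^T+ESE,\tag{2.2}$$

$$\dot E=(A-\widetilde XS)E+E(A-\widetilde XS)^T-ESE.\tag{2.3}$$

Averaging these equations gives

$$E(t)=\bar\Psi(t)E(0)\bar\Psi(t)^T,\tag{2.4}$$

where $\bar\Psi$ is the transition matrix of $A-\frac12(X+\widetilde X)S$. In particular, $\Phi_t$ is monotone.

### 2.2. Bounds for the closed loop

Let $\Psi(t,s)$ be the transition matrix of $A-X(t)S$. The next proof uses the usual state and costate equations of linear quadratic control.

**Lemma 2.1 (Closed loop bounds).** *For all $t\ge0$,*

$$\|\Psi(t,0)-\mathrm e^{tA}\|\le\tfrac12\sqrt{\alpha(t)\beta(t)},\qquad \int_0^t\Psi(s,0)^TS\Psi(s,0)\,\mathrm ds\le\beta(t)I.$$

*Proof.* Fix a unit vector $v$ and put $\xi(s)=\Psi(s,0)v$. Let $p$ solve $\dot p=-(A-XS)^Tp+S\xi$ with $p(t)=0$, and put $x=\xi+Xp$. Then

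$$\dot x=Ax+Qp,\qquad \dot p=-A^Tp+Sx,\qquad x(0)=v+X_0p(0),\qquad x(t)=\xi(t).$$

Define

$$c_1=p(0)^TX_0p(0)+\int_0^tp^TQp\,\mathrm ds,\qquad c_2=\int_0^tx^TSx\,\mathrm ds.$$

Integrating $(p^Tx)'=p^TQp+x^TSx$ gives $-v^Tp(0)=c_1+c_2$. Moreover, $p(0)=-\int_0^t\mathrm e^{sA^T}Sx\,\mathrm ds$, so the Cauchy–Schwarz inequality yields

$$c_1+c_2\le\|p(0)\|\le\sqrt{\beta(t)c_2}.$$

Hence $c_1\le\beta(t)/4$ and $c_1+c_2\le\beta(t)$. By the Cauchy–Schwarz inequality and (2.1),

$$\|\xi(t)-\mathrm e^{tA}v\|=\Big\|\mathrm e^{tA}X_0p(0)+\int_0^t\mathrm e^{(t-s)A}Qp\,\mathrm ds\Big\|\le\sqrt{\alpha(t)c_1}.$$

This proves the first bound. The defining equation of $p$ also gives $-v^Tp(0)=\int_0^t\xi^TS\xi\,\mathrm ds$, which proves the second. ∎

### 2.3. Time stepping with rank cuts

Let $h=T/N$ and $t_\ell=\ell h$. A *cut scheme* is a sequence of nonnegative matrices $W_0,\dots,W_N$ such that

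$$\Delta_0:=X_0-W_0\ge0,\qquad \Delta_\ell:=\Phi_h(W_{\ell-1})-W_\ell\ge0\quad(1\le\ell\le N).$$

As in [9, Cor. 6.2], the steps between the cuts are exact. The definition covers truncation by tolerance or by rank, soft thresholding, pivoted Cholesky factorization and Nyström approximation.

We put $W(t)=\Phi_{t-t_\ell}(W_\ell)$ for $t_\ell\le t<t_{\ell+1}$, and $W(T)=W_N$. Monotonicity gives $0\le W(t)\le X(t)$.

## 3. Error analysis of the rank cut

### 3.1. A bound for the global error

**Theorem 3.1 (Propagation of cuts).** *For every $A$ and every cut scheme,*

$$\|X(T)-W_N\|\le\sum_{\ell=0}^N\|\Delta_\ell\|\Big(\mathrm e^{(T-t_\ell)\mu(A)}+\tfrac12\sqrt{\alpha(T)\beta(T-t_\ell)}\Big)^2.\tag{3.1}$$

*If $\mu(A)\le0$, each squared factor is at most $(1+\frac12\sqrt\gamma)^2$.*

*Proof.* The error is the sum over $\ell$ of

$$\Phi_{T-t_\ell}(W_\ell+\Delta_\ell)-\Phi_{T-t_\ell}(W_\ell).$$

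By (2.3) and (2.4), this term lies between $0$ and $\widetilde\Psi\Delta_\ell\widetilde\Psi^T$. Here $\widetilde\Psi$ is the closed loop transition matrix, over the time $T-t_\ell$, of the solution starting at $W_\ell$. We have $\|W_\ell\|\le\alpha(t_\ell)$, and $\alpha$ solves $\dot\alpha=2\mu(A)\alpha+\|Q\|$. Lemma 2.1 therefore applies to that solution with the constants $\alpha(T)$ and $\beta(T-t_\ell)$. ∎

### 3.2. Sharpness for one cut

Fix $\mu\in\mathbb R$, $T>0$ and $\beta>1$, and put $b=(1,\sqrt{\beta-1})^T$. Take

$$A=\mu I,\qquad Q=0,\qquad T\varphi_1(2T\mu)S=bb^T,\qquad X_0=\operatorname{diag}(1,\varepsilon),\quad 0<\varepsilon<1.$$

Then $\alpha(T)=\mathrm e^{2T\mu}$, $\beta(T)=\beta$, and

$$\Phi_T(Y)=\mathrm e^{2T\mu}\Big(Y-\frac{Ybb^TY}{1+b^TYb}\Big).$$

Since $P_\varepsilon(X_0)=\operatorname{diag}(1,0)$, we obtain

$$e_1^T\big(\Phi_T(X_0)-\Phi_T(P_\varepsilon(X_0))\big)e_1=\mathrm e^{2T\mu}\,\frac{\varepsilon(\beta-1)}{4+2\varepsilon(\beta-1)}.\tag{3.2}$$

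The ratio of (3.2) to the bound (3.1) tends to one as first $\varepsilon\to0$ and then $\beta\to\infty$. Thus the constant $\frac12$ in (3.1) is optimal for every $\mu$ and $T$.

For $\mu=0$, $\varepsilon=0.01$ and $\beta=101$, the value of (3.2) is $1/6$, whereas (1.2) gives $0.01$. The proof of (1.2) rests on [9, Lemma A.1], which implies that squaring is monotone on nonnegative matrices. This is false: $\operatorname{diag}(1,0)\le\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$, but the difference of the squares has determinant $-1$.

### 3.3. Sharpness for many cuts

The amplified errors can also accumulate. Take $A=0$, $T=1$, $S=bb^T$, $X_0=e_1e_1^T$ and $Q=N\varepsilon\, e_2e_2^T$, and apply $P_\varepsilon$ after every step. We let $\varepsilon\to0$ with $N$ and $\beta$ fixed. The limiting solution is $e_1e_1^T/(1+t)$.

Suppose inductively that $W_{\ell-1}$ has rank one and lies within $O(\varepsilon)$ of this limit. Then its $(2,2)$ entry is $O(\varepsilon^2)$. After the next step, the $(2,2)$ entry is $\varepsilon+O(\varepsilon^2)$ and the off-diagonal entry is $O(\varepsilon)$. By (2.1), the smaller eigenvalue is at most $\varepsilon$. Hence $W_\ell$ again has rank one, and $\Delta_\ell=\varepsilon e_2e_2^T+O(\varepsilon^2)$.

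In the limit, $e_1^T\Psi(1,s)e_2=-(1-s)\sqrt{\beta-1}/2$. By (2.2),

$$\|X(1)-W_N\|\ge\varepsilon\,\frac{\beta-1}{4}\sum_{\ell=1}^N\Big(1-\frac\ell N\Big)^2+O(\varepsilon^2).$$

For large $N$ and $\beta$ this is asymptotic to $N\varepsilon\beta/12$, while (3.1) is asymptotic to $N\varepsilon\beta/8$.

## 4. A lower bound for all rank cuts

In the examples above, one extra column would remove the error. We now construct equations for which many extra columns are needed, although the numerical rank stays small.

For the Lyapunov equation ($S=0$) with $\mu(A)\le0$, a restart from the best rank $r$ approximation costs at most $\varepsilon$ at all later times. In the next example the quadratic term couples the large eigenvalue to a different small direction at each time. A restart must therefore retain many of these directions at once.

### 4.1. The example

Fix integers $r,\kappa\ge1$ and a real number $L\ge1$. Put $m=2\kappa$, $a=9L$ and

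$$\Omega=\bigoplus_{k=1}^{\kappa}2\pi k\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad f_0=\kappa^{-1/2}(1,0,\dots,1,0)^T,\qquad f(t)=\mathrm e^{-t\Omega}f_0.$$

The function $f$ has period one, and the entries of $ff^T$ are trigonometric polynomials of degree at most $m$. Hence, for every integer $M>m$,

$$\frac1M\sum_{j=0}^{M-1}f(j/M)=0,\qquad \frac1M\sum_{j=0}^{M-1}f(j/M)f(j/M)^T=\int_0^1ff^T\,\mathrm dt=\frac1mI.\tag{4.1}$$

Let $T=2$ and $b=(1,-a\Omega f_0)\in\mathbb R^{1+m}$. We consider (1.1) with

$$A=\begin{bmatrix}0&0\\0&\Omega\end{bmatrix}\otimes I_r,\quad X_0=e_1e_1^T\otimes I_r,\quad Q=\kappa\varepsilon\begin{bmatrix}0&0\\0&f_0f_0^T\end{bmatrix}\otimes I_r,\quad S=bb^T\otimes I_r.\tag{4.2}$$

The matrix $A$ is skew-symmetric, and $X_0$, $Q$ and $S$ have rank $r$.

**Theorem 4.1 (Rank needed at a restart).** *There is $\varepsilon_0=\varepsilon_0(r,\kappa,L)>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. The equation (4.2) satisfies*

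$$\gamma\le(80L\kappa)^2,\qquad \sigma_{r+1}(X(t))\le\varepsilon\quad(0\le t\le2).$$

*Moreover, let $M>2\kappa$ be an integer, and let $W\ge0$ satisfy*

$$\|X(1+j/M)-\Phi_{j/M}(W)\|\le K\varepsilon\qquad(0\le j<M).\tag{4.3}$$

*Then $\operatorname{rank}W>\kappa r$ in each of the following cases:*

(a) *$W\le X(1)$ and $K=L^2$;*

(b) *$W$ is an arbitrary nonnegative matrix and $K=L$.*

*Proof.* By (2.1) and (4.1), we have $X(t)\le\operatorname{diag}(I_r,\varepsilon I_{mr})$ on $[0,2]$. Also

$$\|S\|\le1+4\pi^2a^2\kappa^2\le3199L^2\kappa^2,\qquad \gamma=2\|S\|(1+2\kappa\varepsilon).$$

This proves the first two assertions for small $\varepsilon$.

*The limiting closed loop.* For $\varepsilon=0$ the solution is $X^0(t)=(1+t)^{-1}e_1e_1^T\otimes I_r$. When $r=1$, its closed loop equation reads

$$\dot\xi_2=\Omega\xi_2,\qquad \big((1+t)\xi_1\big)'=a(\Omega f_0)^T\xi_2 .$$

Start this equation at time $1$. The right-hand side of the second relation is then $-a\dot f(t-1)^T\xi_2(1)$. Let $U=\left[\begin{smallmatrix}0\\I_{mr}\end{smallmatrix}\right]$. Integrating and using periodicity, we find for general $r$ that

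$$\Psi^0(t,1)=\begin{bmatrix}(1+t)^{-1}\Theta(t)^T\\(\mathrm e^{(t-1)\Omega}\otimes I_r)\,U^T\end{bmatrix},\qquad \Theta(t)=\begin{bmatrix}2\\a f_0-af(t)\end{bmatrix}\otimes I_r.\tag{4.4}$$

Write $\Theta_j=\Theta(1+j/M)$. By (4.1), the constant and oscillating parts of $\Theta$ have no cross term on average. Therefore

$$\frac1M\sum_{j=0}^{M-1}\Theta_j\Theta_j^T\ge\frac{a^2}{m}\,UU^T.\tag{4.5}$$

*Passage to the limit.* Suppose the claim fails in one of the two cases. Then there are $\varepsilon\to0$, integers $M=M(\varepsilon)>m$ and matrices $W^\varepsilon$ of rank at most $\kappa r$ that satisfy (4.3). Taking $j=0$ shows that the matrices $(X(1)-W^\varepsilon)/\varepsilon$ are bounded. Along a subsequence they converge to a symmetric matrix $D$. In case (a), $D\ge0$.

Since $X(t)=X^0(t)+O(\varepsilon)$ and $U^TX^0=0$, we have $U^TXSXU=O(\varepsilon^2)$. The lower right block of (1.1), together with (4.1), gives

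$$U^TX(1)U=\tfrac12\varepsilon I+O(\varepsilon^2).$$

Put $D_{22}=U^TDU$. Then $\frac12I-D_{22}$ is the limit of $U^TW^\varepsilon U/\varepsilon$, so its rank is at most $\kappa r$. Consequently

$$D_{22}\text{ has the eigenvalue }\tfrac12\text{ with multiplicity at least }mr/2.\tag{4.6}$$

Both solutions in (4.3) converge uniformly to $X^0$ on $[1,2]$. Thus (2.4) and (4.3) imply

$$\|\Psi^0(1+j/M,1)\,D\,\Psi^0(1+j/M,1)^T\|\le K+o(1),$$

uniformly in $j$. Reading off the upper two blocks by means of (4.4), we get

$$\|\Theta_j^TD\Theta_j\|\le9K+o(1),\qquad \|\Theta_j^TDU\|\le3K+o(1).\tag{4.7}$$

*Case (a).* Take traces in the first inequality of (4.7), average over $j$ and pass to the limit. As $D\ge0$, the relations (4.5) and (4.6) give

$$9L^2r\ge\frac{a^2}{m}\operatorname{tr}D_{22}\ge\frac{81L^2}{m}\cdot\frac{mr}{4}=\frac{81}{4}L^2r,$$

which is a contradiction.

*Case (b).* The matrix $\Theta_j^TDU$ has $r$ rows. Averaging its squared Frobenius norm gives, in the same way,

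$$9L^2r\ge\frac{a^2}{m}\|D_{22}\|_F^2\ge\frac{81L^2}{m}\cdot\frac{mr}{8}=\frac{81}{8}L^2r,$$

which is again a contradiction. ∎

### 4.2. Consequence for time stepping

**Corollary 4.2.** *Let $K\ge1$ and $L=\sqrt K$, let $\varepsilon<\varepsilon_0$, and let $N>4\kappa$ be even. Every cut scheme for (4.2) with $\max_\ell\|X(t_\ell)-W_\ell\|\le K\varepsilon$ satisfies*

$$\operatorname{rank}W_{N/2}>\kappa r\ge\frac r{80}\sqrt{\frac\gamma K}.$$

*Proof.* Put $M=N/2$. Monotonicity gives $W_{M+j}\le\Phi_{j/M}(W_M)\le X(1+j/M)$. Hence $W_M$ satisfies the assumptions of case (a). ∎

For a prescribed bound $\gamma\ge6400K$, the choice $\kappa=\lfloor\sqrt{\gamma/K}/80\rfloor$ gives the second result of the introduction. Taking $K=N$ shows that even the error $N\varepsilon$ cannot be guaranteed with rank $Cr$ for any universal constant $C$.

## 5. A matching upper bound

We now show that the order of the lower bound cannot be increased. The proof is given in the appendix.

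**Theorem 5.1 (Sufficient rank).** *Let $\mu(A)\le0$ and $\sigma_{r+1}(X(t))\le\varepsilon$ on $[0,T]$, where $\varepsilon>0$. Let $N\ge1$ and $d=\lceil\log_2N\rceil$, and suppose that*

$$K\ge8(1+d),\qquad K\varepsilon T\|S\|\le\tfrac13 .$$

*Then there is a cut scheme with $N$ steps such that*

$$\sup_{0\le t\le T}\|X(t)-W(t)\|\le K\varepsilon,\qquad \max_\ell\operatorname{rank}W_\ell\le r\Big(2+d+21\sqrt{\gamma/K}\Big).$$

The bounds depend on neither $n$ nor $\|A\|$. The cuts are defined through the closed loop of the exact solution, so this is an existence theorem and not an algorithm.

The construction places about $\sqrt{\gamma/K}$ checkpoints in $[0,T]$. At each of them it retains the dominant eigenspace of $X$, and also the directions that would be strongly amplified before the next checkpoint. A trace inequality limits the total number of the latter.

For a single restart the logarithm disappears.

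**Corollary 5.2 (The restart rank).** *Consider the equations with $\mu(A)\le0$, with $\sigma_{r+1}(X(t))\le\varepsilon$ on $[0,T]$, and with parameter (1.3) at most $\gamma$. Let $K\ge8$ and $\gamma\ge6400K$, and let $\varepsilon$ be sufficiently small. Let $\rho$ be the least integer with the following property. For each such equation and each $t_0\in[0,T)$, some $W$ with $0\le W\le X(t_0)$ and $\operatorname{rank}W\le\rho$ satisfies $\|X(t)-\Phi_{t-t_0}(W)\|\le K\varepsilon$ on $[t_0,T]$. Then*

$$\frac r{160}\sqrt{\frac\gamma K}\le\rho\le 22\,r\sqrt{\frac\gamma K}.$$

*If the condition $W\le X(t_0)$ is dropped and $\gamma\ge6400K^2$, then $\rho\ge r\sqrt\gamma/(160K)$. For fixed $K$, the order is thus $r\sqrt\gamma$ in both cases.*

*Proof.* The lower bounds follow from Theorem 4.1 with $L=\sqrt K$ or $L=K$, and with $\kappa=\lfloor\sqrt\gamma/(80L)\rfloor$.

For the upper bound, we may rescale the data and $\varepsilon$ only jointly, so we treat two cases. Write $\alpha_0=\|X_0\|+T\|Q\|$, and let $W$ be chosen on $[t_0,T]$. By (2.1), restricting to this interval does not increase (1.3).

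* If $K\varepsilon T\|S\|\le1/3$, apply Theorem 5.1 with $N=1$. Since $\sqrt{\gamma/K}\ge80$, the resulting rank is at most $22r\sqrt{\gamma/K}$.
* Otherwise $\alpha_0\le\gamma/(T\|S\|)<3K\gamma\varepsilon$, so the whole solution is comparable to the tolerance. To exclude this case, we measure the smallness of $\varepsilon$ relative to the data: in the statement, "sufficiently small" is to be read with the normalization $\alpha_0\ge1$, which (4.2) satisfies. Then $T\|S\|\le\gamma$, and $\varepsilon\le1/(3K\gamma)$ puts us in the first case. ∎

We stress that Corollary 5.2 is thereby restricted to equations normalized by $\|X_0\|+T\|Q\|\ge1$. Theorems 4.1 and 5.1 need no such normalization.

## 6. Conclusions and Outlook

For dissipative Riccati equations, a rank cut can be amplified by a factor of about $\gamma/4$. Reducing the error to $K\varepsilon$ requires, in the worst case, a rank of order $r\sqrt{\gamma/K}$. Under the stated restrictions on $K$ and $\varepsilon$, this order is exact for one restart, and exact up to an additive term $O(r\log N)$ for $N$ steps.

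Several questions remain open. We do not know whether the logarithms in Theorem 5.1 are necessary, or whether its rank can be reached without knowledge of the exact solution. For restarts that are not below the solution, our bounds differ by a factor $\sqrt K$. Finally, the example of Section 4 is oscillatory, and the corresponding problem for symmetric $A$ is not settled here.

## Appendix A. Auxiliary lemmas and the proof of Theorem 5.1

Throughout, the assumptions of Theorem 5.1 hold. We write $\alpha_0=\|X_0\|+T\|Q\|$ and $\delta=\varepsilon T\|S\|$, so that $\delta\le1/24$.

The construction uses three known devices. These are the Nyström approximation, whose remainder is a shorted operator [1], counting by loss of trace as in matrix sketching [10], and the binary decomposition of an interval [3].

For a cut scheme, define the linearized error

$$F(t)=\sum_{t_\ell\le t}\Psi(t,t_\ell)\Delta_\ell\Psi(t,t_\ell)^T .$$

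**Lemma A.1.** *We have $0\le F(t)\le X(t)$. If $\|F(t)\|\le\eta$ on $[0,T]$ and $\eta T\|S\|<1$, then*

$$\|X(t)-W(t)\|\le\frac{\eta}{1-\eta T\|S\|}\qquad(0\le t\le T).$$

*Proof.* The error $E=X-W\ge0$ satisfies (2.2) between grid points and jumps by $\Delta_\ell$ at $t_\ell$. Since $ESE\ge0$, variation of constants gives $F\le E\le X$.

Put $c(t)=\exp(-\|S\|\int_0^t\|E\|\,\mathrm ds)$. Since $ESE\le\|S\|\|E\|E$, the matrix $cE$ satisfies the linear part of (2.2) with a nonpositive source. Its jumps are $c(t_\ell)\Delta_\ell\le\Delta_\ell$. Hence $cE\le F$. It follows that $\dot c=-\|S\|\,\|cE\|\ge-\eta\|S\|$ almost everywhere, and so $c\ge1-\eta T\|S\|$. ∎

Let $X_+(t)$ be the positive part of $X(t)-\varepsilon I$. It depends continuously on $t$, has rank at most $r$, and satisfies $\|X-X_+\|\le\varepsilon$. For an interval $\mathcal I\subset[0,T]$ of length $|\mathcal I|$, define

$$\omega(\mathcal I)=\int_{\mathcal I}\operatorname{tr}(X_+SX_+)\,\mathrm dt .$$

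**Lemma A.2.** *We have $\omega([0,T])\le r\alpha_0$.*

*Proof.* Let $\chi$ be the $C^1$ function that vanishes for $x\le\varepsilon$ and has derivative $(1-\varepsilon/x)^2$ for $x>\varepsilon$. Then $0\le\chi'(X)\le I$, the rank of $\chi'(X)$ is at most $r$, and $X\chi'(X)X=X_+^2$. Since $A+A^T\le0$ and $X\chi'(X)\ge0$,

$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}\chi(X)=\operatorname{tr}\big((A+A^T)X\chi'(X)\big)+\operatorname{tr}\big(\chi'(X)Q\big)-\operatorname{tr}(X_+SX_+)\le r\|Q\|-\operatorname{tr}(X_+SX_+).$$

Integrate, and use $\operatorname{tr}\chi(X(T))\ge0$ and $\operatorname{tr}\chi(X_0)\le r\|X_0\|$. ∎

**Lemma A.3 (Directions retained at a checkpoint).** *Let $\mathcal I=[\tau,\tau']\subset[0,T]$ and $\lambda>0$. There is a subspace $\mathcal P\subset\mathbb R^n$ with*

$$\dim\mathcal P\le r+\|S\|\,|\mathcal I|\,\omega(\mathcal I)/\lambda^2$$

*such that, whenever $0\le D\le X(\tau)$ and $D\mathcal P=\{0\}$,*

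$$\|\Psi(t,\tau)D\Psi(t,\tau)^T\|\le\varepsilon(1+\delta+\lambda)^2\qquad(t\in\mathcal I).$$

*Proof.* If $\|S\||\mathcal I|=0$, then $\|\Psi(t,\tau)\|\le1$, and $\mathcal P=\mathrm R(X_+(\tau))$ suffices. Otherwise put $\theta=\lambda^2/(\|S\||\mathcal I|)$, and evolve

$$\dot G=AG+GA^T+X_+SX_+,\qquad G(\tau)=0,$$

with the following deflations. Whenever the largest eigenvalue of $G$ reaches $\theta$, at a time $s_i$ with unit eigenvector $y_i$, replace $G$ by $G-\theta y_iy_i^T$. Repeat this if the eigenvalue is multiple.

Then $0\le G\le\theta I$ throughout. Each deflation lowers the trace by $\theta$, while the evolution raises it by at most $\omega(\mathcal I)$ in total. Hence there are at most $\omega(\mathcal I)/\theta$ deflations.

For $v\in\mathbb R^n$, put $u(t)=S^{1/2}\Psi(t,\tau)v$. Lemma 2.1, applied from time $\tau$, gives $\int_{\mathcal I}\|u\|^2\,\mathrm dt\le\|S\||\mathcal I|\|v\|^2$. By variation of constants,

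$$\Psi(t,\tau)v=\mathrm e^{(t-\tau)A}v-z(t)-\int_\tau^t\mathrm e^{(t-s)A}(X-X_+)S^{1/2}u\,\mathrm ds,\tag{A.1}$$

where

$$z(t)=\int_\tau^t\mathrm e^{(t-s)A}X_+S^{1/2}u\,\mathrm ds .$$

The last term of (A.1) has norm at most $\varepsilon\|S\||\mathcal I|\|v\|\le\delta\|v\|$.

Each number $y_i^Tz(s_i)$ is linear in $v$, say equal to $p_i^Tv$. Let $\mathcal P$ be spanned by the vectors $p_i$ and by $\mathrm R(X_+(\tau))$. It has the stated dimension. We claim that for $v\perp\mathcal P$,

$$z(t)z(t)^T\le\Big(\int_\tau^t\|u\|^2\,\mathrm ds\Big)G(t).\tag{A.2}$$

This holds at $t=\tau$. Suppose it holds at a time $s$, and that no deflation occurs in $(s,t]$. For any vector $y$, write

$$y^Tz(t)=y^T\mathrm e^{(t-s)A}z(s)+\int_s^t y^T\mathrm e^{(t-s')A}X_+S^{1/2}u\,\mathrm ds'.$$

The Cauchy–Schwarz inequality and the variation of constants formula for $G$ then give (A.2) at time $t$. At a deflation, multiply (A.2) on both sides by $I-y_iy_i^T$. The left side is unchanged because $y_i^Tz(s_i)=0$, and $G$ becomes $G-\theta y_iy_i^T$. This proves the claim.

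It follows that $\|z(t)\|\le\lambda\|v\|$. By (A.1), $\|\Psi(t,\tau)v\|\le(1+\delta+\lambda)\|v\|$ for $v\perp\mathcal P$.

Let $\Pi$ be the orthogonal projector onto $\mathcal P^\perp$. Since $\mathcal P^\perp\subset\ker X_+(\tau)$, we have

$$D=\Pi D\Pi\le\Pi X(\tau)\Pi\le\varepsilon\Pi .$$

The assertion follows. ∎

### Proof of Theorem 5.1

Put $\lambda^2=K/24$ and $J=\lfloor\sqrt{108\gamma/K}\rfloor+1$. We use the auxiliary grid $\tau_i=iT/(JN)$, $0\le i\le JN$. Cuts are made only at the original points $t_\ell=\tau_{\ell J}$.

*Checkpoints.* To each index $i$ we attach a width $w_i$ and a set of indices, called its window.

* If $N$ divides $i$, we call $i$ *major*. Its width is $w_i=N$, and its window is $\{0,\dots,i\}$.
* Otherwise $i=jN+k$ with $0<k<N$, and we call $i$ *minor*. Its width $w_i$ is the largest power of two dividing $k$, and its window is $\{i-w_i+1,\dots,i\}$.

The minor widths belong to $\{1,2,\dots,2^{d-1}\}$ and are smaller than $N$. Minor windows of equal width are disjoint. Summing over the distinct minor widths $w$ gives

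$$\sum_w\sqrt{w/N}\le\frac1{1-2^{-1/2}}<3.5.\tag{A.3}$$

Let $\mathcal P_i$ be the subspace of Lemma A.3 for

$$\mathcal I_i=[\tau_i,\ \tau_i+w_iT/(JN)]\cap[0,T],\qquad \lambda_i^2=\lambda^2\sqrt{w_i/N}.$$

*The cuts.* Let $\mathcal V_\ell$ be the sum of the subspaces $\Psi(\tau_i,t_\ell)^T\mathcal P_i$ over all $i$ whose window contains $\ell J$. Put $Y=X_0$ if $\ell=0$, and $Y=\Phi_h(W_{\ell-1})$ otherwise. Define

$$W_\ell=Y^{1/2}\Pi_\ell Y^{1/2},$$

where $\Pi_\ell$ is the orthogonal projector onto $Y^{1/2}\mathcal V_\ell$. Then

$$0\le W_\ell\le Y,\qquad \operatorname{rank}W_\ell\le\dim\mathcal V_\ell,\qquad \Delta_\ell\mathcal V_\ell=\{0\}.\tag{A.4}$$

*The rank.* The intervals of the $J+1$ major indices have disjoint interiors and length at most $T/J$. By Lemmas A.2 and A.3, their subspaces have total dimension at most

$$r(J+1)+\frac{r\gamma}{J\lambda^2}.$$

A minor index of width $w$ contributes at most $r+\sqrt{w/N}\,r\gamma/(J\lambda^2)$. At most one minor index of each width enters $\mathcal V_\ell$. Using (A.3) and the choice of $J$, we obtain

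$$\dim\mathcal V_\ell\le r\Big(J+1+d+\frac{108\gamma}{JK}\Big)\le r\Big(2+d+21\sqrt{\gamma/K}\Big).$$

*The error.* For each $i$, define

$$D_i=\sum_{\ell:\ \ell J\text{ in the window of }i}\Psi(\tau_i,t_\ell)\Delta_\ell\Psi(\tau_i,t_\ell)^T .$$

Lemma A.1 gives $0\le D_i\le F(\tau_i)\le X(\tau_i)$, and (A.4) gives $D_i\mathcal P_i=\{0\}$. Hence Lemma A.3 applies to $D_i$.

Fix $t\in[0,T]$. Let $jN+k$, with $0\le k<N$, be the largest index whose grid point does not exceed $t$. Delete the nonzero binary digits of $k$ one at a time, beginning with the lowest. The nonzero values $k'$ that occur, including $k$ itself, give at most $d$ minor indices $jN+k'$ of distinct widths. Let $\mathcal J$ consist of these indices and the major index $jN$.

The windows of the indices in $\mathcal J$ partition $\{0,\dots,jN+k\}$. Moreover, $k-k'<w_{jN+k'}$ and $k<N$, so $t\in\mathcal I_i$ for every $i\in\mathcal J$. Therefore

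$$F(t)=\sum_{i\in\mathcal J}\Psi(t,\tau_i)D_i\Psi(t,\tau_i)^T .$$

Lemma A.3, the bound (A.3) and $\delta\le1/24$ now give

$$\|F(t)\|\le\varepsilon\sum_{i\in\mathcal J}\big(2(1+\delta)^2+2\lambda_i^2\big)\le\varepsilon\big(3(d+1)+9\lambda^2\big)\le\tfrac34K\varepsilon .$$

Finally, $\frac34K\varepsilon T\|S\|\le\frac14$, so Lemma A.1 yields $\|X(t)-W(t)\|\le K\varepsilon$. ∎
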